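\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\def\R{\mathbb{R}}
\def\U{\mathcal{U}}
\def\V{\mathcal{V}}
\def\M{\mathcal{M}}
\def\1{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A necessary and sufficient condition for exact SwiZs inference in finite sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}
A percentile interval takes little work: sort the simulated values of the quantity of interest and discard both tails. With the bootstrap, its coverage is in general correct only in the limit. Guerrier, Karemera, Orso and Victoria-Feser \cite{GKOV} simulate differently. For each new draw of the noise, they solve an estimating equation for the parameter that would have reproduced the observed statistic, and they call the solutions switched Z-estimators (SwiZs). Their main result, Theorem~28, asserts that the percentiles of the SwiZs have exact coverage at every sample size. It requires a regular estimating function and a reduction of the noise to a variable of the same dimension $p$ as the parameter.

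Other sufficient conditions are known. They come from fiducial inference (\cite{DS,Dawid,TL}), from inferential models (\cite{ML,Martin23}) and, closest to the present work, from the implicit bootstrap of Orso et al.\ (\cite[Section~3.3]{OKVG}). It is also known that marginal fiducial intervals can fail (\cite{Stein}). On the strength of examples, Dawid \cite[Section~7.2]{Dawid} suggests that sensible marginalization may require a reduced model, and Martin \cite{Martin24} conjectures that nonlinear hypotheses always suffer from some false confidence. These works give no general converse.

We determine when the SwiZs are exact for a scalar quantity of interest. The conditions of \cite{GKOV} and \cite{OKVG} do not involve the law of the noise, apart from its absolute continuity, and we obtain the weakest possible condition of this kind. Section~\ref{sec:equiv} brings the known conditions under one criterion that needs no smoothness. Section~\ref{sec:fs} contains the main theorem, which needs no data reduction. It says that the intervals are exact under every law if and only if the gradient of the estimate with respect to the noise has a direction that is free of the nuisance parameters. We then show that the property cannot fail by a little. Unless the intervals of level $1-\alpha$ are exact, their worst-case coverage is at most $1-2\alpha$. This bound is sharp, and for $p=2$ the worst-case coverage is zero. Finally, the condition remains necessary for independent and identically distributed (i.i.d.) samples of any fixed size, where its failure rules out exactness for an open dense set of laws.

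Section~\ref{sec:ex} gives examples. One of them shows that Theorem~28 of \cite{GKOV}, when applied to marginal intervals as in Section~7 of that paper, is false for $p=2$. Our theorem thus removes the data reduction hypothesis and supplies the hypothesis that was missing. The proofs are in the Appendix.

\section{Setup}
Let $\Theta,\Pi\subset\R^p$ and $\U\subset\R^m$ be open. The sample is $g(\theta_0,u)$, where $g$ is known and the noise $u$ has a known law $\mu$. This law belongs to the set $\M$ of absolutely continuous laws on $\U$. An estimating function is a map $\Psi_n:\Theta\times\U\times\Pi\to\R^p$, typically
\begin{equation}\label{eq:sum}
\Psi_n(\theta,u,\pi)=\frac1n\sum_{i=1}^n\varphi\big(g(\theta,u_i),\pi\big),\qquad u=(u_1,\dots,u_n).
\end{equation}
The quantity of interest is $\psi(\theta_0)$, for a Borel function $\psi:\Theta\to\R$.

\begin{definition}[SwiZs]
Let $T$ and $A$ be Borel maps such that $\Psi_n(\theta,u,T(\theta,u))=0$ and $\Psi_n(A(\pi,v),v,\pi)=0$. The auxiliary estimator is $\hat\pi_n=T(\theta_0,u)$. The SwiZs are $\hat\theta_n^{(s)}=A(\hat\pi_n,v^{(s)})$, where $u,v^{(1)},v^{(2)},\dots$ are independent with law $\mu$.
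\end{definition}

For a true value $\theta$, put
\[
G_\theta(u,v)=\psi\big(A(T(\theta,u),v)\big)-\psi(\theta),\qquad
H_{\theta,\mu}(u)=\mu\{v:G_\theta(u,v)\le0\}.
\]
Thus $H_{\theta,\mu}$ is the distribution function of $\psi(\hat\theta_n^{(s)})$ given the data, evaluated at $\psi(\theta)$.

\begin{definition}[coverage and exactness]
The percentile interval with tails $\alpha_1,\alpha_2$ has nominal level $1-\alpha$, where $\alpha=\alpha_1+\alpha_2$, and coverage
\[
c(\theta,\mu)=\mu\{u:\alpha_1<H_{\theta,\mu}(u)<1-\alpha_2\}.
\]
The SwiZs are exact at $(\theta,\mu)$ if $H_{\theta,\mu}(u)$ is uniform on $(0,1)$ when $u\sim\mu$.
\end{definition}

\begin{remark}
The same $\mu$ generates the data and the simulations, so the model is always correctly specified. Exactness carries over to a finite number $S$ of simulations. Indeed, a binomial variable with uniform success probability is uniform on $\{0,\dots,S\}$, so the half-open interval between the $j$th and $k$th ordered values has coverage $(k-j)/(S+1)$.
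\end{remark}

\section{Equivalent methods}\label{sec:equiv}
When the zeros of $\Psi_n$ are unique, $\hat\theta_n^{(s)}$ solves $T(\theta,v^{(s)})=\hat\pi_n$ (\cite[Theorem~5]{GKOV}). The SwiZs then coincide with the implicit bootstrap of \cite{OKVG}. Their law is also the fiducial distribution of a simple functional model in the sense of Dawid and Stone \cite{DS}. Our results therefore apply to these methods as well.

Each method has its own condition for exactness. Assumption~C of \cite{OKVG} asks that $\psi(\hat\theta_n^{(s)})=h_u(h(v^{(s)}))$, for a scalar function $h$ and functions $h_u$ that are strictly monotone in a common direction. The fiducial condition asks for a scalar function of $\hat\pi_n$ of the form $r(\psi(\theta_0),u)$, with $r$ strictly increasing in its first argument (\cite[Sections~5.1.1 and~6]{Dawid}). Barring ties, they are the cases $V=\pm h$ and $V=-r(\psi(\theta),\cdot)$ of the next criterion.

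\begin{proposition}[exactness without smoothness]\label{prop:order}
Fix $\theta\in\Theta$. The SwiZs are exact at $(\theta,\mu)$ for every $\mu\in\M$ if and only if there is a Borel function $V:\U\to\R$, with level sets of Lebesgue measure zero, such that for almost every $(u,v)$
\[
G_\theta(u,v)\le0\iff V(v)\le V(u).
\]
\end{proposition}

Sufficiency is the classical pivotal argument. For necessity, we show that the comparisons between draws form a tournament. A tournament limit with uniform scores is known to be transitive (\cite[Section~5]{Thornblad}), and we include the short proof. The proposition allows robust and nonsmooth estimating functions, but it does not tell how to decide whether $V$ exists. We turn to this question next.

\section{Exact frequentist inference in finite sample}\label{sec:fs}
Fix a value $t\in\psi(\Theta)$ and let $L=\{\theta:\psi(\theta)=t\}$. Moving within $L$ amounts to changing the nuisance parameters.

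\begin{assumption}[regularity]\label{ass:reg}
\leavevmode
\begin{enumerate}[label=\roman*.]
\item The sets $\Theta$, $\U$ and $L$ are connected.
\item The maps $\Psi_n$ and $\psi$ are $\mathcal C^1$, and $D\psi$ vanishes nowhere.
\item The equation $\Psi_n=0$ has exactly one solution in $\pi$ for each $(\theta,u)$, and exactly one in $\theta$ for each $(u,\pi)$.
\item At every zero of $\Psi_n$, the matrices $D_\theta\Psi_n$, $D_u\Psi_n$ and $D_\pi\Psi_n$ have rank $p$.
\end{enumerate}
\end{assumption}

\begin{assumption}[from local to global]\label{ass:glob}
At least one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $p=1$;
\item $\Psi_n$ and $\psi$ are real-analytic;
\item for each $\pi$, the set $\Gamma_\pi=\{v:A(\pi,v)\in L\}$ is connected or empty.
\end{enumerate}
\end{assumption}

The dimension $m$ of the noise may be arbitrarily large, and nothing is required at infinity. In the setting of \cite[Theorem~28]{GKOV}, the reduced noise is mapped diffeomorphically onto the set of solutions. When that set is $\Theta$, condition (c) follows from the connectedness of $L$.

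Evaluating the derivatives of $\Psi_n$ at $(\theta,u,T(\theta,u))$, define
\[
J(\theta,u)=(D_\theta\Psi_n)^{-1}D_u\Psi_n,\qquad
\omega(\theta,u)=-D\psi(\theta)\,J(\theta,u).
\]
The nonzero row vector $\omega(\theta,u)$ is the gradient of $\psi(\hat\theta_n^{(s)})$ with respect to the simulated noise, at the point where this noise equals the true one.

\begin{theorem}[characterization of exact coverage]\label{thm:main}
Under Assumptions~\ref{ass:reg} and~\ref{ass:glob}, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item The SwiZs are exact at $(\theta,\mu)$ for all $\theta\in L$ and $\mu\in\M$.
\item For each $u\in\U$, the direction $\omega(\theta,u)/\|\omega(\theta,u)\|$ is the same for all $\theta\in L$.
\item There are continuous functions $Q:\Pi\to\R$ and $V:\U\to\R$ such that, for all $\theta\in L$ and $u,v\in\U$,
\[
Q(T(\theta,u))=V(u),\qquad \sign G_\theta(u,v)=\sign\big(V(v)-V(u)\big).
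\]
\end{enumerate}
\end{theorem}

Condition (ii) uses only first derivatives of the estimating function, and one noise vector with two parameter values can refute it. Condition (iii) says that $Q(\hat\pi_n)$ is a pivot on $L$ and that the SwiZs invert it. The pivot may depend on $t$, and the user need not know it. That such a pivot gives exact inference is classical (\cite{DS,ML}), as is exactness in monotone models with $p=1$ (\cite[Theorem~1]{TL}), where (ii) is void. The new implications are (i)$\Rightarrow$(ii)$\Rightarrow$(iii). Assumption~\ref{ass:glob} is used only for the second of them.

One might hope that the intervals stay conservative, or nearly exact, when (ii) fails. To examine this, suppose that $\Psi_n$ and $\psi$ are $\mathcal C^2$, and define a bilinear form on $\ker\omega(\theta,u)$ by
\[
\kappa_{\theta,u}(\xi,\xi')=\frac{d}{ds}\Big|_{s=0}\,\omega\big(\theta+sJ(\theta,u)\xi,\,u\big)\,\xi'.
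\]
This is a mixed Hessian of the type behind the rotational curvature of \cite{PS}. In a location model it reduces to the curvature of $L$, whose asymptotic effect on the bootstrap is studied in \cite{ET}. We speak of a \emph{group model} when $\Theta=\Pi=\U$ carries a smooth group law, $T(\theta,u)=\theta u$ and $\psi$ is $\mathcal C^\infty$.

\begin{theorem}[coverage gap]\label{thm:gap}
Suppose that Assumptions~\ref{ass:reg} and~\ref{ass:glob} hold and that $\Psi_n$ and $\psi$ are $\mathcal C^2$. Let $\alpha_1,\alpha_2>0$ with $\alpha<1/2$, and put $\underline c=\inf\{c(\theta,\mu):\theta\in L,\ \mu\in\M\}$.
\begin{enumerate}
\item The form $\kappa$ vanishes throughout $L\times\U$ if and only if condition (ii) of Theorem~\ref{thm:main} holds. In this case $\underline c=1-\alpha$.
\item If $\kappa$ is skew-symmetric throughout $L\times\U$ but not identically zero, then $p\ge3$ and $\underline c\le1-2\alpha$. In a group model, $\underline c=1-2\alpha$.
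\item In all other cases $\underline c=0$, and the infimum is attained.
\end{enumerate}
\end{theorem}

For instance, if the equal-tailed $95\%$ interval covers with probability at least $0.91$ under every law, then the intervals are exact at every level under every law. In group models the worst-case coverage is $1-\alpha$, $1-2\alpha$ or $0$, and all three values occur (Examples~\ref{ex:reg} and~\ref{ex:heis}). The lower bound $1-2\alpha$ comes from the tournament count that is also used for the jackknife+ (\cite{BCRT}). Outside group models, we do not determine the value of $\underline c$ in case~2.

The unfavorable laws built for Theorem~\ref{thm:gap} have dependent coordinates. The next result shows that the necessity of (ii) does not rest on them.

\begin{assumption}[symmetric sample]\label{ass:sym}
\leavevmode
\begin{enumerate}[label=\roman*.]
\item For an open set $\V\subset\R^d$, the set $\U$ is a permutation-invariant subset of $\V^n$ whose complement is null. The function $\Psi_n$ is symmetric in $u_1,\dots,u_n$, as in \eqref{eq:sum}.
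\item The maps $\Psi_n$ and $\psi$ are $\mathcal C^2$. For each $\theta\in L$, the $n$ blocks of $\omega(\theta,u)\in(\R^d)^n$ are all nonzero for a dense set of $u$.
\end{enumerate}
\end{assumption}

In the analytic case the second part follows from the first. Indeed, one block is not identically zero, hence by symmetry none is, and $\U$ is connected.

\begin{theorem}[i.i.d.\ noise]\label{thm:iid}
Under Assumptions~\ref{ass:reg}, \ref{ass:glob} and~\ref{ass:sym}, condition (ii) of Theorem~\ref{thm:main} holds if and only if the SwiZs are exact at $(\theta,\nu^{\otimes n})$ for all $\theta\in L$ and all absolutely continuous laws $\nu$ on $\V$. If (ii) fails, then for some $\theta\in L$ exactness fails on a set of such laws $\nu$ that is open and dense in total variation.
\end{theorem}

Without (ii), exactness throughout $L$ can therefore be destroyed by an arbitrarily small change of the noise law. It may still occur for particular laws (Example~\ref{ex:acc}), so the last conclusion cannot be extended to every $\nu$.

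\section{Examples}\label{sec:ex}
We first revisit two models of \cite{GKOV}, then treat an unreduced sample, and end with two examples on sharpness. When $T$ is given explicitly, we take $\Psi_n=T(\theta,u)-\pi$.

\begin{example}[linear regression]\label{ex:reg}
Let $y=X\beta+\sigma\epsilon$ and $\theta=(\beta,\sigma)\in\R^{p-1}\times(0,\infty)$. The least squares coefficients and the residual norm give $T(\theta,u)=(\beta+\sigma u_1,\sigma u_2)$, where $u=(u_1,u_2)$ denotes the same statistics computed from $\epsilon$. Assumption~\ref{ass:glob}(c) holds, and
\[
J(\theta,u)\xi=\sigma\big(\xi_1-u_1\xi_2/u_2,\ \xi_2/u_2\big),\qquad
\kappa_{\theta,u}(\xi,\xi')=-D^2\psi(\theta)[J\xi,J\xi'].
\]
This form is symmetric, and it vanishes identically if and only if $L$ is flat. For $\mathcal C^2$ functions $\psi$ satisfying Assumption~\ref{ass:reg}, the SwiZs are thus exact under every law when $L$ is a hyperplane section of $\Theta$, and $\underline c=0$ otherwise. The exact cases include $a^T\beta+b\sigma$ and $\beta_1/\sigma$. The latter violates Assumption~C of \cite{OKVG}, because the order of its simulated values depends on the data.
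\end{example}

\begin{example}[drift of a geometric Brownian motion]
After rescaling, the log-increments in \cite[Example~48]{GKOV} follow Example~\ref{ex:reg} with $p=2$ and normal errors, and the auxiliary statistics are equivalent. The drift is $\psi=\beta+\sigma^2/2$. Its level sets are parabolas, so $\underline c=0$.

Exactness fails under the normal law itself, by a convexity argument as in \cite{Martin24}. Let $\psi_0=\beta+\sigma_0\sigma-\sigma_0^2/2$ be the tangent to $\psi$ at $\theta_0$, and let $t=\psi(\theta_0)$. Then $\{\psi\le t\}\subset\{\psi_0\le t\}$, and the difference has nonempty interior. The SwiZs have a positive density on $\Theta$. Hence, for every sample, $H_{\theta_0,\mu}$ is strictly smaller for $\psi$ than for $\psi_0$. It is uniform for $\psi_0$, so its mean for $\psi$ is below $1/2$.

Yet the noise has dimension $p$ and the Jacobians are invertible. The growth condition of \cite[Assumption~26]{GKOV} becomes void once each coordinate is mapped increasingly onto a bounded interval. This is the counterexample announced in the Introduction.
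\end{example}

\begin{example}[location and shape, without data reduction]
Let $x_i=\theta_1+\sinh(\theta_2u_i)$, with $\theta_2>0$, $n\ge3$ and $\U$ the set of nonconstant vectors of $\R^n$. Take the sample mean and variance as auxiliary estimator, so that $T=(\theta_1+M_1(\theta_2,u),M_2(\theta_2,u))$. For $u_i>u_j$, the difference
\[
x_i-x_j=\int_{u_j}^{u_i}\theta_2\cosh(\theta_2s)\,ds
\]
increases from $0$ to $\infty$ in $\theta_2$, with positive derivative. So does $M_2=(2n^2)^{-1}\sum_{i,j}(x_i-x_j)^2$. The columns of $D_uT$ are positive multiples of $(1,2(x_i-\bar x))^T$, so this matrix has rank two. The model is analytic, and all our assumptions hold for $\psi=\theta_1$ and for $\psi=\theta_2$.

For $\psi=\theta_2$, the vector $\omega=-D_uM_2/\partial_{\theta_2}M_2$ is free of $\theta_1$, and the intervals are exact. For $\psi=\theta_1$, take $u=(1,-1,0,\dots,0)$. There $\partial_{\theta_2}M_1=0$, so
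\[
\omega=-(\theta_2/n)\,(\cosh\theta_2,\cosh\theta_2,1,\dots,1),
\]
whose direction varies with $\theta_2$. Hence $\underline c=0$, and for each $n\geq3$ the intervals for $\theta_1$ are inexact under an open dense set of i.i.d.\ noise laws.
\end{example}

\begin{example}[worst-case coverage $1-2\alpha$]\label{ex:heis}
On $\R^3$, take $\psi=\theta_3$ and the Heisenberg group law
\[
T(\theta,u)=(\theta_1+u_1,\ \theta_2+u_2,\ \theta_3+u_3+\theta_1u_2-\theta_2u_1).
\]
Then $\omega=(\theta_2+u_2,-\theta_1-u_1,-1)$ and $\kappa(\xi,\xi')=\xi_2\xi_1'-\xi_1\xi_2'$. This is case~2 of Theorem~\ref{thm:gap}, and $\underline c=1-2\alpha$.
\end{example}

\begin{example}[exactness under a particular law]\label{ex:acc}
On $\R^2$, take $\psi=\theta_1$ and $T(\theta,u)=(\theta_1+u_1+\sin(2\theta_2+u_2),\ \theta_2+u_2)$. Then $\omega=(-1,\cos(2\theta_2+u_2))$, so (ii) fails. We have
\[
G_\theta(u,v)=\big[u_1+\sin(2\theta_2+u_2)\big]-\big[v_1+\sin(2\theta_2+2u_2-v_2)\big].
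\]
Let $u_1$ be normal and let $u_2$ be independent and uniform on $(0,2\pi)$. Given $u$, the second bracket has the same continuous law that the first has unconditionally. For this law, the SwiZs are exact at every $\theta$.
\end{example}

\appendix
\section{Technical results}
Assumption~\ref{ass:reg} is in force in this section. By the implicit function theorem, $T$ and $A$ are as smooth as $\Psi_n$, and $T(\cdot,u)$ is a diffeomorphism with inverse $A(\cdot,u)$. In particular, $\Pi$ is connected. Put $F(\pi,v)=\psi(A(\pi,v))-t$. The zero set of $F(\cdot,v)$ is $T(L,v)$, and that of $F(\pi,\cdot)$ is $\Gamma_\pi$. For $\theta\in L$ we have
\begin{equation}\label{eq:der}
G_\theta(u,v)=F(T(\theta,u),v),\qquad D_vF(\pi,v)=\omega(A(\pi,v),v),\qquad D_uT=(D_\theta T)J.
\end{equation}
Write $D_1,D_2$ for the derivatives in the two arguments of $G_\theta$. None of $D_\pi F$, $D_vF$, $D_1G_\theta$ and $D_2G_\theta$ vanishes anywhere. Moreover, $G_\theta(u,u)=0$ and $D_2G_\theta(u,u)=-D_1G_\theta(u,u)=\omega(\theta,u)$.

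\begin{lemma}\label{lem:sign}
Let $f_1,f_2$ be $\mathcal C^1$ functions on a connected open set, with nonvanishing gradients and the same zeros. Then $\sign f_1=e\,\sign f_2$ for a constant $e\in\{-1,1\}$.
\end{lemma}
\begin{proof}
Each point has a neighborhood on which the identity holds for exactly one $e$. This is clear off the zero set. Near a zero, the zero set cuts a suitable neighborhood into two connected pieces, and each function takes opposite signs on them. So $e$ is locally constant, hence constant.
\end{proof}

Write $u\approx v$ if $\sign F(\pi,u)=\sign F(\pi,v)$ for all $\pi\in\Pi$.

\begin{lemma}\label{lem:key}
Suppose that Assumption~\ref{ass:glob} and condition (ii) of Theorem~\ref{thm:main} hold. For every $\theta\in L$, we have $G_\theta(u,v)=0$ if and only if $u\approx v$.
\end{lemma}
\begin{proof}
Write $G=G_\theta$. If $u\approx v$, then $G(u,v)=0$ because $G(u,u)=0$. Conversely, $G(u,v)=0$ implies that $T(\theta,u)$ is a common zero of $F(\cdot,u)$ and $F(\cdot,v)$. Under (a), the functions $F(\cdot,v)$ are strictly monotone in a common direction on the interval $\Pi$, and the conclusion follows.

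1. \emph{Points in the same component of $\Gamma_\pi$ satisfy $u\approx v$.} It suffices to consider a $\mathcal C^1$ path $\gamma$ in the hypersurface $\Gamma_\pi$. By \eqref{eq:der}, we have $\omega(\theta',\gamma(s))\dot\gamma(s)=0$ for $\theta'=A(\pi,\gamma(s))\in L$. By (ii), this holds for all $\theta'\in L$. Hence $f(\pi',s)=F(\pi',\gamma(s))$ satisfies $\partial_sf=0$ wherever $f=0$. Since $D_{\pi'}f\ne0$, the zero set of $f$ is locally a graph $\pi'_j=\phi(\pi'_{-j},s)$, with $\partial_s\phi=0$. For each $\pi'$, the set $\{s:f(\pi',s)=0\}$ is therefore open and closed, and $\sign f(\pi',\cdot)$ is constant. This proves the claim, and the lemma under (c). From now on, assume (b).

2. \emph{A local order.} Write $u\triangleleft v$ if $F(\pi,v)<0$ whenever $F(\pi,u)\le0$. This relation is transitive and compatible with $\approx$. It excludes a common zero of $F(\cdot,u)$ and $F(\cdot,v)$, so it is irreflexive.

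Given $a\in\U$, choose a short segment $\gamma(s)=a+s\zeta$ on which $\omega(\theta,\gamma(s))\zeta<0$. By (ii) and \eqref{eq:der}, each function $s\mapsto F(\pi,\gamma(s))$ has a negative derivative at all its zeros. Hence $\gamma(s)\triangleleft\gamma(s')$ for $s<s'$. On a neighborhood $O_a$ of $a$, the equation $G(u,\gamma(\tau_a(u)))=0$ defines a $\mathcal C^1$ function $\tau_a$ without critical points, with $\tau_a(a)=0$. For $\pi$ near $T(\theta,a)$, the implicit function theorem shows that $\Gamma_\pi$ meets a fixed small box around $a$ in a connected graph. After shrinking $O_a$, step~1 thus gives $u\approx\gamma(\tau_a(u))$. For $u,v\in O_a$ we obtain
\begin{equation}\label{eq:loc}
\tau_a(u)=\tau_a(v)\Rightarrow u\approx v,\qquad
\tau_a(u)<\tau_a(v)\Rightarrow u\triangleleft v.
\end{equation}

3. \emph{A closed equivalence relation.} Let $Z=\{G=0\}$, an analytic hypersurface of $\U^2$. Let $R$ be the interior of $\{(u,v):u\approx v\}$ relative to $Z$. By \eqref{eq:loc}, $R$ contains the diagonal, and on $O_a^2$ it is the relation $\tau_a(u)=\tau_a(v)$. Near a point of $R$, the hypersurface $Z$ is contained in its transpose and so coincides with it. Hence $R$ is symmetric.

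Suppose that $(a,b),(b,c)\in R$, so that $(a,c)\in Z$. Given $(u,w)\in Z$ near $(a,c)$, choose $v$ near $b$ with $G(v,w)=0$, which is possible since $D_1G\ne0$. Then $v\approx w$, so $G(u,v)=0$, so $u\approx v$. Thus $u\approx w$, and $R$ is transitive.

Let $C$ be a component of $Z$ that meets $R$. For each $\theta'\in L$, the analytic functions $G_{\theta'}(u,v)$ and $G_{\theta'}(v,u)$ vanish on an open part of $C$, hence on $C$. For $(u,v)\in C$, the functions $F(\cdot,u)$ and $F(\cdot,v)$ therefore have the same zeros. The constant $e$ of Lemma~\ref{lem:sign} is the sign of the inner product of their gradients at $T(\theta,u)$. This product is continuous and nonzero on $C$, so $e=1$ throughout and $C\subset R$. Thus $R$ is a union of components of $Z$, and it is closed in $\U^2$.

4. \emph{The quotient.} Both projections $R\to\U$ are submersions, so the quotient map $\U\to\U/R$ is open. As $R$ is closed, the quotient is Hausdorff. It is connected and second countable, and the functions $\tau_a$ induce charts on it. Being a connected one-dimensional manifold, it is a line or a circle. Let $\rho:\R\to\U/R$ be a covering map. By \eqref{eq:loc}, $\rho$ is strictly monotone for $\triangleleft$ near each point. The direction is locally constant, so by transitivity $\rho$ is strictly monotone on $\R$. Any two distinct classes are therefore comparable for $\triangleleft$. Since $G(u,v)=0$ excludes comparability, it implies $(u,v)\in R$, and so $u\approx v$.
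\end{proof}

\begin{lemma}\label{lem:real}
Let $\Psi_n$ and $\psi$ be $\mathcal C^2$, and let $(\theta,a)\in L\times\U$. Then $\kappa=\kappa_{\theta,a}$ is the restriction of $D_1D_2G_\theta(a,a)$ to $N=\ker\omega(\theta,a)$. For points of $N\times\R$, put
\[
G^0\big((\xi,z),(\xi',z')\big)=z'-z+\kappa(\xi,\xi'-\xi).
\]
Let $P_1,\dots,P_k\in N\times\R$ satisfy $G^0(P_i,P_j)\ne0$ for $i\ne j$, and let $m_1,\dots,m_k$ be probability weights. There are $\mu\in\M$ and disjoint sets $O_i$ with $\mu(O_i)=m_i$ such that
\[
d_i\le H_{\theta,\mu}\le d_i+m_i\ \text{ on }O_i,\qquad d_i=\sum_{j:\,G^0(P_i,P_j)<0}m_j.
\]
\end{lemma}
\begin{proof}
Differentiate $D_vF(T(\theta,u),a)$ at $u=a$, once in $u$ along $\xi$ and once in $\theta$ along $J\xi$. By \eqref{eq:der} the results agree, which is the first claim.

Let $B=D_1D_2G_\theta(a,a)$, $q(x)=\frac12D_2^2G_\theta(a,a)[x,x]$ and $\omega=\omega(\theta,a)$. Since $G_\theta$ vanishes on the diagonal, its Taylor expansion is
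\[
G_\theta(a+x,a+y)=\omega(y-x)+q(y)-q(x)+B(x,y-x)+o(\|x\|^2+\|y\|^2).
\]
Choose $\zeta$ with $\omega\zeta=1$, and put $\Phi_\varepsilon(\xi,z)=a+\varepsilon\xi+\varepsilon^2(z-q(\xi))\zeta$. Then $\varepsilon^{-2}G_\theta(\Phi_\varepsilon(P),\Phi_\varepsilon(P'))\to G^0(P,P')$ as $\varepsilon\to0$. Fix a small $\varepsilon$ and take small disjoint balls $O_i$ around the points $\Phi_\varepsilon(P_i)$. For $i\ne j$, the function $G_\theta$ then has the sign of $G^0(P_i,P_j)$ on $O_i\times O_j$. Let $\mu$ be the mixture of the uniform laws on these balls, with weights $m_i$.
\end{proof}

\section{Finite sample}
When $\theta$ is fixed, we write $G=G_\theta$ and $K=\1\{G\le0\}$. We also fix a law $\mu_0\in\M$ with positive density.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:order}}]
If $V$ exists, then $H_{\theta,\mu}(u)$ is the distribution function of $V$ under $\mu$, evaluated at $V(u)$. This distribution function is continuous, so $H_{\theta,\mu}$ is uniform.

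Conversely, exactness gives $\int H_{\theta,\mu}\,d\mu=1/2$ for all $\mu\in\M$. By homogeneity,
\[
\iint\big[K(u,v)+K(v,u)-1\big]f(u)f(v)\,\mu_0(du)\,\mu_0(dv)=0
\]
for all bounded $f\ge0$. Taking $f=\1_E$, $\1_{E'}$ and $\1_E+\1_{E'}$ shows that the bracket integrates to zero over every rectangle $E\times E'$. So $K(u,v)+K(v,u)=1$ almost everywhere.

Put $V=H_{\theta,\mu_0}$, whose level sets are null by exactness, and $E_h=\{V\le h\}$ for $0<h<1$. Both $\int_{E_h}V\,d\mu_0$ and $\iint_{E_h\times E_h}K\,d\mu_0^{\otimes2}$ equal $h^2/2$. Their difference is the integral of $K$ over $E_h\times E_h^c$, so $K=0$ almost everywhere on this set. Using all rational $h$, we get $K(u,v)=0$ almost everywhere on $\{V(v)>V(u)\}$. It follows that $K(u,v)=1$ almost everywhere on $\{V(v)<V(u)\}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
(iii)$\Rightarrow$(i). Each nonempty level set of $V$ is the zero set of some $G(u,\cdot)$, hence is null. Proposition~\ref{prop:order} applies.

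(i)$\Rightarrow$(ii). Fix $\theta\in L$, and let $V$ be given by Proposition~\ref{prop:order}. There is no quadruple $(a,b,y,y')$ with
\begin{equation}\label{eq:cross}
G(a,y)<0<G(b,y),\qquad G(b,y')<0<G(a,y').
\end{equation}
Indeed, these quadruples form an open set, and almost all of them would satisfy both $V(b)<V(a)$ and $V(a)<V(b)$.

Fix $a\in\U$. The set $T(\theta,\U)$ is open, because $D_uT$ has rank $p$. For $\theta'\in L$ near $\theta$, there is thus $b\in\U$ with $T(\theta,b)=T(\theta',a)$. By \eqref{eq:der}, the functions $G(a,\cdot)$ and $G(b,\cdot)$ vanish at $a$, with gradients $\omega(\theta,a)$ and $\omega(\theta',a)$. If these gradients were linearly independent, \eqref{eq:cross} would hold for some $y,y'$ near $a$. They are therefore parallel, and by continuity they have the same direction when $\theta'$ is close to $\theta$. The direction is locally constant on the connected set $L$, hence constant.

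(ii)$\Rightarrow$(iii). Fix $\theta\in L$. By Lemma~\ref{lem:key}, the functions $G(u,v)$ and $G(v,u)$ have the same zeros in $\U^2$. Their gradients are opposite on the diagonal, so Lemma~\ref{lem:sign} gives
\begin{equation}\label{eq:anti}
\sign G(u,v)=-\sign G(v,u).
\end{equation}
Write $u\prec v$ if $G(u,v)>0$, and $u\preceq v$ if $G(u,v)\ge0$. Exactly one of $u\prec v$, $u\approx v$ and $v\prec u$ holds. By the definition of $\approx$ and by \eqref{eq:anti}, points related by $\approx$ can replace one another in any comparison.

Transitivity follows from connectedness, by an argument in the manner of \cite{Eilenberg,Sonnenschein}. Let $a\prec b\prec c$. Then $a\approx c$ is impossible, since it would give $c\prec b$. Suppose that $c\prec a$. A point $y$ with $a\preceq y\preceq c$ cannot satisfy $y\approx a$ or $y\approx c$, since either would give $a\preceq c$. So the closed set $\{y:a\preceq y\preceq c\}$ equals the open set $\{y:a\prec y\prec c\}$. It contains $b$ but not $a$, which contradicts the connectedness of $\U$. Hence $a\prec c$.

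Define $Q(\pi)=\mu_0\{v:F(\pi,v)\le0\}$. It is continuous by dominated convergence, since each $\Gamma_\pi$ is null. Let $V(u)=Q(T(\theta,u))=\mu_0\{y:y\preceq u\}$. If $u\approx v$, then $V(u)=V(v)$. If $u\prec v$, then the open set $\{y:u\prec y\prec v\}$ is nonempty, because $G(u,\cdot)$ takes positive values arbitrarily near $u$. By transitivity, $V(u)<V(v)$. This proves the sign identity at $\theta$.

Finally, by Lemma~\ref{lem:key}, the function $\theta'\mapsto G_{\theta'}(u,v)$ vanishes either everywhere or nowhere on $L$. Its sign is thus constant on $L$, and $V$ does not depend on the choice of $\theta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:gap}}]
\emph{Case 1.} The matrix $J$ maps $\ker\omega$ onto $\ker D\psi$, the tangent space of $L$. So $\kappa_{\theta,u}=0$ if and only if every derivative of $\omega(\cdot,u)$ along $L$ at $\theta$ annihilates $\ker\omega$, that is, is a multiple of $\omega$. This says that $\omega/\|\omega\|$ has zero derivative along $L$. As $L$ is connected, $\kappa\equiv0$ is equivalent to (ii), and Theorem~\ref{thm:main} then gives $\underline c=1-\alpha$.

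\emph{Case 3.} At some point of $L\times\U$ there is $\xi$ with $b=\kappa(\xi,\xi)\ne0$. Take $P_j=(j\xi,-bj^2/2)$ and $m_j=1/k$ for $1\le j\le k$, where $1/k<\min(\alpha_1,\alpha_2)$. Then $G^0(P_i,P_j)=-b(j-i)^2/2$. By Lemma~\ref{lem:real}, either $H_{\theta,\mu}\le1/k$ almost surely or $H_{\theta,\mu}\ge1-1/k$ almost surely. The coverage is zero.

\emph{Case 2, upper bound.} The form $\kappa(\xi,\cdot)$ depends on $\xi$ only through $J\xi\in\ker D\psi$, so $\kappa$ has rank at most $p-1$. A nonzero skew-symmetric form has rank at least two, whence $p\ge3$.

At a point where $\kappa\neq0$, choose $\xi,\xi'$ with $\kappa(\xi,\xi')=1$, and put $\eta(s)=\xi\cos s+\xi'\sin s$. Then
\[
G^0\big((\eta(s),z),(\eta(s'),z')\big)=z'-z+\sin(s'-s).
\]
Let $s$ range over $2r+1$ equally spaced angles on the circle. Give weight $\alpha_1/(r+1)$ to each lower point $(\eta(s),-2)$ and weight $\alpha_2/(r+1)$ to each upper point $(\eta(s),2)$. Give the remaining weight to $(0,0)$. Since $2r+1$ is odd, $G^0$ is nonzero for distinct points.

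If $P_i$ is a lower point, then $G^0(P_i,\cdot)$ is negative at exactly $r$ points, all of them lower. Hence $d_i+m_i=\alpha_1$. If $P_i$ is an upper point, then $G^0(P_i,\cdot)$ is positive at exactly $r$ points, all of them upper. Hence $d_i=1-\alpha_2$. By Lemma~\ref{lem:real}, the interval misses $t$ on all the corresponding balls. So $c(\theta,\mu)\le1-\alpha(2r+1)/(r+1)$, and we let $r\to\infty$.

\emph{Case 2, group models.} Here $G_\theta(u,v)=\psi(\theta uv^{-1})-t$. View each $X$ in the Lie algebra $\mathfrak g$ as a left-invariant vector field. The curve $u(s)=\exp(sX)u$ satisfies
\[
G_\theta(u(s),u(s'))=\psi\big(\theta\exp((s-s')X)\big)-t.
\]
With $\xi=\dot u(0)$, this gives $\omega\xi=-X\psi(\theta)$ and, when that number is zero, $\kappa(\xi,\xi)=-X^2\psi(\theta)$. By skew-symmetry, $X^2\psi(\theta)=0$ on
\[
E=\{(\theta,X)\in\Theta\times\mathfrak g:\psi(\theta)=t,\ X\psi(\theta)=0\}.
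\]
The two equations defining $E$ have independent differentials, so $E$ is a closed submanifold. The generator of the flow $(\theta,X)\mapsto(\theta\exp(sX),X)$ annihilates both defining functions on $E$. It is thus tangent to $E$, and the flow preserves $E$. Consequently $\theta\exp X\in L$ for all $X$ in the hyperplane $\mathfrak m_\theta=\{X:X\psi(\theta)=0\}$.

By equality of dimensions, $L$ coincides near each $\theta\in L$ with the image of a neighborhood of $0$ in $\mathfrak m_\theta$ under $X\mapsto\theta\exp X$. So $L$ is an analytic hypersurface for the canonical analytic structure of the group. Moreover, $\Lambda=\theta^{-1}L$ agrees with $\Lambda^{-1}$ near the identity. Both are closed connected analytic hypersurfaces. The interior of $\Lambda\cap\Lambda^{-1}$ in $\Lambda$ is nonempty, and it is closed by the identity theorem. Hence $\Lambda\subset\Lambda^{-1}$, and taking inverses gives equality.

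It follows that $G(u,v)$ and $G(v,u)$ have the same zeros, and Lemma~\ref{lem:sign} again gives \eqref{eq:anti}. For $\mu\in\M$ and $W=\{H_{\theta,\mu}\le\alpha_1\}$ we obtain
\[
\tfrac12\mu(W)^2=\iint_{W\times W}K\,d\mu^{\otimes2}\le\int_WH_{\theta,\mu}\,d\mu\le\alpha_1\mu(W).
\]
So $\mu(W)\le2\alpha_1$. The same argument with $1-K$ bounds the other tail by $2\alpha_2$, and $\underline c\ge1-2\alpha$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:iid}}]
Sufficiency follows from Theorem~\ref{thm:main}. Suppose that (ii) fails. Then $\omega/\|\omega\|$ has a nonzero derivative along $L$ at some $(\theta,a)$, that is, $\kappa_{\theta,a}\ne0$. This condition is open in $a$, so we may assume that all blocks of $\omega(\theta,a)$ are nonzero. Choose a neighborhood $O$ of $a$ such that the derivative of $G$ in each of its $2n$ entries is nonzero on $O\times O$. Set $K=0$ outside $\U^2$. We show that the second moment of $H_{\theta,\nu^{\otimes n}}$ cannot equal $1/3$ for every $\nu$.

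1. \emph{A manifold of triples.} Let $Y$ be the set of $(u,v,w)\in O^3$ such that
\begin{equation}\label{eq:cons}
G(u,v)=G(u,w)=0
\end{equation}
and such that $D_1G(u,v)$ and $D_1G(u,w)$ are linearly independent. It is a submanifold of codimension two. To see that it is nonempty, choose $\xi,\xi'$ with $\kappa_{\theta,a}(\xi,\xi')\ne0$, and a curve $v(s)$ in $\{G(a,\cdot)=0\}$ that starts at $a$ with velocity $\xi'$. By Lemma~\ref{lem:real},
\[
D_1G(a,v(s))\xi=s\,\kappa_{\theta,a}(\xi,\xi')+o(s),
\]
whereas the nonzero vector $D_1G(a,a)$ annihilates $\xi$. So $(a,v(s),a)\in Y$ for small $s\ne0$.

2. \emph{A generic triple.} View $(u,v,w)$ as a list $z$ of $3n$ entries of $\V$, with index blocks $I_0,I_1,I_2$. Let $(B_0,B_1,B_2)$ be any ordered partition of the indices into three sets of size $n$, and suppose that $B_2\notin\{I_1,I_2\}$. We claim that the derivative of the constraints \eqref{eq:cons} with respect to $z_{B_2}$ has rank two on $Y$.

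If $B_2=I_0$, this is the linear independence above. Otherwise $B_2$ meets at least two blocks. Up to exchanging $v$ and $w$, it then contains an index in $I_1$ and an index in $I_0\cup I_2$. The first entry moves only the first constraint, and the second entry moves the second constraint. This proves the claim.

The projection $z\mapsto(z_{B_0},z_{B_1})$ is therefore a submersion on $Y$. The set $\{G\ne0\}\subset\U^2$ is open and dense in $\V^{2n}$, so its preimage is open and dense in $Y$. Choose $z^0=(u^0,v^0,w^0)$ in the intersection of these finitely many preimages. On a product neighborhood of $z^0$ in $O^3$, the function $K(z_{B_0},z_{B_1})$ is constant whenever $B_2\notin\{I_1,I_2\}$.

3. \emph{The symmetrized kernel is not constant.} Summing over all $C=(3n)!/(n!)^3$ ordered partitions, put
\[
\Sigma(z)=\sum_{(B_0,B_1,B_2)}K(z_{B_0},z_{B_1})\,K(z_{B_0},z_{B_2}).
\]
By Assumption~\ref{ass:sym}, this is a well-defined symmetric function of the $3n$ entries. Near $z^0$, both factors of a term can be nonconstant only if $\{B_1,B_2\}=\{I_1,I_2\}$. Every other term is free of $v$ or free of $w$. Hence, near $z^0$,
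\[
\Sigma(u,v,w)=2K(u,v)K(u,w)+f_1(u,v)+f_2(u,w)
\]
for some functions $f_1,f_2$. If $\Sigma$ were constant almost everywhere, taking differences in $v$ and in $w$ would give
\[
\big[K(u,v)-K(u,v')\big]\big[K(u,w)-K(u,w')\big]=0
\]
for almost every $(u,v,v',w,w')$ near $(u^0,v^0,v^0,w^0,w^0)$. But $G(u^0,\cdot)$ changes sign at both $v^0$ and $w^0$, so this product is nonzero on a nonempty open subset of that neighborhood. Thus $\Sigma$ is not constant almost everywhere.

4. \emph{Conclusion.} Define
\[
\Delta(\nu)=\int H_{\theta,\nu^{\otimes n}}^2\,d\nu^{\otimes n}-\frac13=\int\Big(\frac{\Sigma}{C}-\frac13\Big)\,d\nu^{\otimes3n}.
\]
Suppose that $\Delta\equiv0$. We use the standard polarization argument for the completeness of order statistics. Take bounded sets $E_1,\dots,E_{3n}\subset\V$ of positive measure. In the last integral, replace $\nu$ by the measure with density $\sum_jc_j\1_{E_j}$, where $c_j>0$. By homogeneity, the resulting polynomial in the $c_j$ vanishes. Its coefficient of $c_1\cdots c_{3n}$ is $(3n)!$ times the integral of $\Sigma/C-1/3$ over $E_1\times\dots\times E_{3n}$. So $\Sigma=C/3$ almost everywhere, contrary to step~3.

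There is thus $\nu_1$ with $\Delta(\nu_1)\ne0$. For any $\nu$, the function $\varepsilon\mapsto\Delta((1-\varepsilon)\nu+\varepsilon\nu_1)$ is a nonzero polynomial of degree at most $3n$. So $\{\Delta\ne0\}$ is dense in total variation. It is open because $\Sigma$ is bounded. Exactness fails on this set, since a uniform variable has second moment $1/3$.
\end{proof}

\end{document}
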